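# THE EXACT LIMIT OF THE DISCREPANCY PRINCIPLE FOR SYSTEMS OF INVERSE-STRONGLY MONOTONE OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N\ge2$ equations with $m$-inverse-strongly monotone operators in a real Hilbert space, having a common solution of norm at most $R$ and right-hand sides known with error $\delta$. We determine, apart from the boundary case, which bounds $\varepsilon_j>\delta$ on the individual discrepancies can be guaranteed by methods that are continuous in the data. If $(\varepsilon_i^2-\delta^2)(\varepsilon_j^2-\delta^2)>(\delta R/m)^2$ for all $i\ne j$, then every system has a Lipschitz method meeting these bounds. If the reverse strict inequality holds for some pair, then, for one fixed system in $\ell^2$, no continuous method meets them, nor does a finite family of continuous methods or a uniformly stable randomized method. It follows that Browder–Tikhonov regularization with equal weights is exactly minimax among continuous methods for the mean square discrepancy. A barrier of order $\sqrt\delta$ for continuous methods already occurs for two convex functions in the plane.

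*Mathematics Subject Classification:* 47J06, 47H05, 65J20, 54C65.

*Keywords:* System of operator equations, inverse-strongly monotone operator, discrepancy principle, continuous selection, optimal regularization.

## 1. Introduction

Let $H$ be a real Hilbert space and let $A_j:H\to H$, $j=1,\dots,N$, be inverse-strongly monotone with constants $m_j>0$, that is,

$$\langle A_j(x)-A_j(y),x-y\rangle\ge m_j\|A_j(x)-A_j(y)\|^2,\quad \forall x,y\in H. \tag{1.1}$$

Equivalently, $I-2m_jA_j$ is nonexpansive. Suppose that the system

$$A_j(x)=f_j,\quad j=1,\dots,N, \tag{1.2}$$

has a solution $x^0$ with $\|x^0\|\le R$, and that only elements $g_j$ with $\|g_j-f_j\|\le\delta_j$ are observed. The operators are known exactly. In the following discussion we take $m_j=m$ and $\delta_j=\delta$.

Two things are usually asked of an approximate solution $x$. It should depend continuously on the data, and its discrepancies $\|A_j(x)-g_j\|$ should be of the order of the noise. For one equation these demands are compatible: the solution of $A(x)+\alpha x=g$ is Lipschitz in $g$ and has discrepancy at most $\delta+\alpha R$. The residual principles for monotone equations are developed in [1].

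For systems, Buong [6] and Thuy [14] studied, in Banach spaces, a regularized equation which in our setting reads

$$\sum_{j=1}^N w_j\,(A_j(x)-g_j)+\alpha x=0, \tag{1.3}$$

with $w_j=\alpha^{\lambda_j}$ and $0=\lambda_1<\lambda_2<\dots<\lambda_N<1$. Thuy proved convergence, and convergence rates under additional conditions on $A_1$, with $\alpha$ chosen by a generalized discrepancy principle. For later parallel methods see [2]. The rule in [14] sees only the weighted sum of the residuals, in which the individual residuals may cancel. The known estimates that pass from a combined residual to the individual ones lose a square root (see, e.g., [12, Lemma 3.7]). This raises the question whether some better method fits every equation to the noise level and remains stable.

In this paper we show that in general no method does, and we compute the exact limit. Bounds $\varepsilon_j>\delta$ on the discrepancies are met by a Lipschitz method if

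$$(\varepsilon_i^2-\delta^2)(\varepsilon_j^2-\delta^2)>\Big(\frac{\delta R}{m}\Big)^2\quad\text{for all } i\ne j \tag{1.4}$$

(Theorem 2.1). If the reverse strict inequality holds for some pair, then for a fixed system in $\ell^2$ they are met by no continuous method (Theorem 2.2). Both theorems allow different $m_j$ and $\delta_j$. We do not decide the case of equality. In particular, for every $N\ge2$ the infimum of the common tolerances that continuous methods can guarantee for all systems is

$$\sqrt{\delta^2+\delta R/m}.$$

For one equation, for affine systems, and for discontinuous methods, every tolerance above $\delta$ can be met.

These results also identify the role of (1.3). With equal weights it is exactly minimax for the mean square discrepancy. With the weights of [6, 14] and $\alpha=\delta/R$, its bounds for the first two discrepancies lie asymptotically on the boundary of (1.4), at a point selected by $\lambda_2$ (Theorem 2.3). Section 3 treats gradients of convex functions and shows that the order $\sqrt\delta$ is sharp in every Banach space of dimension at least two. Our lower bounds concern discrepancies, not the error $\|x-x^0\|$, and they put no restriction on computational cost.

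We know of no earlier lower bound for (1.2) that covers all continuous methods, but several of our tools have precedents. Averaging approximate fixed points goes back to Zarantonello [16] and Bruck [5]. For linear problems, exact optimality of Tikhonov-type methods, in the sense of the error, is due to Melkman and Micchelli [9]. Topological obstructions to algorithms appear in Smale [13] and, for finite lists of outputs, in [7]. Our argument for randomized methods adapts the idea that high-dimensional cubes obstruct uniformly continuous partitions of unity (cf. [10, 15]). Standard facts on monotone operators and Moreau envelopes can be found in [3].

We now fix the terminology. The space $H^N$ carries the norm $\max_j\|g_j\|$.

**Definition 1.1.** The set of *admissible data* is

$$D=\{g\in H^N:\ \|A_j(x^0)-g_j\|\le\delta_j,\ j=1,\dots,N,\ \text{ for some } x^0 \text{ with }\|x^0\|\le R\}.$$

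For tolerances $\varepsilon_1,\dots,\varepsilon_N$ put

$$Z(g)=\{x\in H:\ \|A_j(x)-g_j\|\le\varepsilon_j,\ j=1,\dots,N\}.$$

A *method* is a map $T:D\to H$. It may depend in any way on the operators and on $R,\delta_j,\varepsilon_j$. It *meets the tolerances* if $T(g)\in Z(g)$ for all $g\in D$.

**Definition 1.2.** A *randomized method* assigns to each $g\in D$ a Borel probability measure $P_g$ on $H$. It is *uniformly stable* if $g\mapsto P_g$ is uniformly continuous for the distance

$$\sup\Big\{\Big|\int\chi\,dP-\int\chi\,dP'\Big|:\ \chi:H\to[0,1]\text{ is 1-Lipschitz}\Big\}. \tag{1.5}$$

Uniform continuity in total variation or in a Wasserstein distance implies uniform stability.

## 2. Main result

For $0<\delta_j<\varepsilon_j$ put

$$r_j=m_j\varepsilon_j-\delta_jS_j,\qquad S_j=\Big(m_j^2+\frac{R^2}{\varepsilon_j^2-\delta_j^2}\Big)^{1/2}. \tag{2.1}$$

Expanding the squares gives $R^2+r_j^2=(\varepsilon_jS_j-m_j\delta_j)^2$. Hence

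$$m_j(\varepsilon_j^2-\delta_j^2)=\varepsilon_jr_j+\delta_j\sqrt{R^2+r_j^2}. \tag{2.2}$$

The number $r_j$ is continuous in all the parameters and strictly increasing in $\varepsilon_j$. If $m_i=m_j=m$ and $\delta_i=\delta_j=\delta$, then equality in (1.4) gives $\delta S_i=m\varepsilon_j$ and $\delta S_j=m\varepsilon_i$, so that $r_i+r_j=0$. In this case, therefore, $r_i+r_j$ has the sign of $(\varepsilon_i^2-\delta^2)(\varepsilon_j^2-\delta^2)-(\delta R/m)^2$.

**Lemma 2.1.** *Let $A$ be inverse-strongly monotone with constant $m$. Then for all $x,y,g\in H$,*

$$m\big(\|A(y)-g\|^2-\|A(x)-g\|^2\big)\le\langle A(y)-g,y-x\rangle+\|A(x)-g\|\,\|y-x\|.$$

*Proof.* Put $e=y-x$, $u=A(y)-A(x)$ and $b=A(x)-g$. The left side equals

$$m\|u\|^2+2m\langle u,b\rangle\le\langle u,e\rangle+2m\langle u,b\rangle=\langle u+b,e\rangle+\langle b,2mu-e\rangle,$$

and $\|2mu-e\|\le\|e\|$ by (1.1). □

**Theorem 2.1.** *Let $A_1,\dots,A_N$ satisfy (1.1), let $0<\delta_j<\varepsilon_j$, and assume that $r_i+r_j>0$ for all $i\ne j$. Then some Lipschitz continuous method meets the tolerances.*

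*Proof.* Choose $\delta_j'\in(\delta_j,\varepsilon_j)$ so that the numbers $r_j'$, given by (2.1) with $\delta_j'$ in place of $\delta_j$, still have positive pairwise sums. Let $\mathcal K\subset H\times H^N\times\mathbb R^N$, with the Hilbert product norm, be the closed convex hull of the points

$$\hat x=\big(x,\ (A_j(x))_j,\ (\|A_j(x)\|^2)_j\big),\qquad\|x\|\le R.$$

The operators are Lipschitz, so $D$ is bounded and $\mathcal K$ lies in a ball of some radius $M$ about the origin. For $p=(z,(a_j),(\nu_j))\in\mathcal K$ set

$$q_j(p,g)=\nu_j-2\langle a_j,g_j\rangle+\|g_j\|^2.$$

If $p=\sum_l t_l\hat x_l$ is a convex combination, then

$$q_j=\sum_lt_l\|A_j(x_l)-g_j\|^2,\qquad\sum_lt_l\|y-x_l\|^2\le R^2+\|y-z\|^2.$$

Averaging Lemma 2.1 over the $x_l$ and using the Cauchy–Schwarz inequality, we obtain

$$m_j\big(\|A_j(y)-g_j\|^2-q_j\big)\le\langle A_j(y)-g_j,y-z\rangle+\sqrt{q_j}\,\sqrt{R^2+\|y-z\|^2} \tag{2.3}$$

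for all $y\in H$. By continuity, (2.3) holds for every $p\in\mathcal K$.

For $\gamma>0$ let $p(g)$ be the minimizer over $\mathcal K$ of the strongly convex function

$$F_g(p)=\gamma\|p\|^2+\sum_{j=1}^N\big(q_j(p,g)-\delta_j^2\big)_+^2.$$

For $g\in D$, comparison with $\hat x^0$ gives $F_g(p(g))\le\gamma M^2$. We may therefore fix $\gamma$ so small that $q_j(p(g),g)\le\delta_j'^2$ for all $j$ and all $g\in D$. The gradient $\nabla F_g(p)$ is Lipschitz in $g\in D$, uniformly in $p\in\mathcal K$, with some constant $C$. Adding the optimality conditions for $g$ and $g'$ gives $2\gamma\|p(g)-p(g')\|\le C\|g-g'\|$. So the first component $z=z(g)$ of $p(g)$ is Lipschitz.

Number the equations so that $r_1'$ is the smallest of the $r'_j$, and put $r=\max\{0,-r_1'\}$ and $t=r/\varepsilon_1$. Define $T(g)=y$ by

$$y+t\,(A_1(y)-g_1)=z(g).$$

Since $(I+tA_1)^{-1}$ is everywhere defined and nonexpansive, $T$ is Lipschitz. Write $d_j=\|A_j(y)-g_j\|$.

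If $r>0$, then (2.3) gives

$$(m_1+t)d_1^2\le m_1\delta_1'^2+\delta_1'\sqrt{R^2+t^2d_1^2}.$$

By (2.2), equality holds at $d_1=\varepsilon_1$. The right side divided by $d_1^2$ is strictly decreasing in $d_1$. Hence $d_1\le\varepsilon_1$ and $\|y-z\|=td_1\le r$. The last bound also holds if $r=0$.

For each remaining index $j$, including $j=1$ when $r=0$, we have $r\le r_j'$. So (2.3) gives

$$m_jd_j^2\le m_j\delta_j'^2+r_j'd_j+\delta_j'\sqrt{R^2+r_j'^2}.$$

Again equality holds at $d_j=\varepsilon_j$, and the same argument yields $d_j\le\varepsilon_j$. □

**Remark 2.1.** For $N=1$ there is no condition on $r_1$. If the operators are affine, then $\|A_j(z)-g_j\|^2\le q_j$ by convexity, so for small $\gamma$ the method $z(g)$ meets any given tolerances $\varepsilon_j>\delta_j$.

We turn to the converse. We need Lebesgue's covering theorem (see [8]): *if finitely many open sets cover an $n$-dimensional cube and none of them meets two opposite faces, then some point belongs to at least $n+1$ of them.*

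Fix a dense sequence $(\omega_i)_{i\ge1}$ in $\ell^2$. The next lemma says that a stable procedure cannot attach to every $\omega\in\ell^2$ a list of indices, of bounded length, one of which locates $\omega$ up to a bounded distance.

**Lemma 2.2.** *Let $Z_\omega\subset H$, $\omega\in\ell^2$, be closed sets. Suppose that there are a Lipschitz map $L=(L_i):H\to\ell^2$ with bounded range and numbers $\tau,\rho>0$ such that*

$$x\in Z_\omega\ \Longrightarrow\ L_i(x)\ge\tau\ \text{ and }\ \|\omega_i-\omega\|\le\rho\ \text{ for some } i. \tag{2.4}$$

*(i) For any continuous maps $T_1,\dots,T_k:\ell^2\to H$ there is $\omega$ such that $T_l(\omega)\notin Z_\omega$ for all $l$.*

*(ii) If the probability measures $P_\omega$ on $H$ are uniformly continuous in $\omega$ for the distance (1.5), then $\inf_\omega P_\omega(Z_\omega)=0$.*

*Proof.* Since $L$ has bounded range, there is an integer $n_0$ such that, for each $x$, at most $n_0$ indices satisfy $L_i(x)>\tau/2$.

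(i) If the claim is false, the open sets

$$U_{il}=\{\omega:\ \|\omega-\omega_i\|<\rho+1,\ L_i(T_l(\omega))>\tau/2\}$$

cover $\ell^2$. Their diameters are at most $2\rho+2$, and no point lies in more than $kn_0$ of them. A finite subcover of the cube $[0,2\rho+3]^{kn_0}\subset\ell^2$ contradicts Lebesgue's theorem.

(ii) Suppose that $P_\omega(Z_\omega)\ge p_0>0$ for all $\omega$. For a set $J$ of indices put

$$\chi_J(x)=\sup_{i\in J}\,\min\{1,(2L_i(x)/\tau-1)_+\},\qquad\chi_\emptyset=0.$$

These functions have a common Lipschitz constant. Hence there is $\zeta\in(0,1]$ such that, for all $J$,

$$\Big|\int\chi_J\,dP_\omega-\int\chi_J\,dP_{\omega'}\Big|\le\frac{p_0}2\quad\text{whenever }\|\omega-\omega'\|\le\zeta. \tag{2.5}$$

Call a coordinate $c$ *exceptional* for $(\omega,x)$ if some $i$ satisfies

$$L_i(x)>\tau/2,\qquad\|\omega_i-\omega\|\le\rho+1,\qquad|\omega_i(c)-\omega(c)|\ge\zeta/2.$$

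Each pair $(\omega,x)$ has at most $B=4n_0(\rho+1)^2/\zeta^2$ exceptional coordinates.

Choose $\omega\in\{0,\zeta\}^n\subset\ell^2$ and $c\in\{1,\dots,n\}$ uniformly and independently. Let $\omega'$ be the vertex that differs from $\omega$ only in coordinate $c$. Then $c$ is also independent of $\omega'$. Take

$$J=\{i:\ \|\omega_i-\omega\|\le\rho,\ |\omega_i(c)-\omega(c)|<\zeta/2\}.$$

If $x\in Z_\omega$ and $c$ is not exceptional for $(\omega,x)$, then $\chi_J(x)=1$ by (2.4). If $\chi_J(x)>0$, then $c$ is exceptional for $(\omega',x)$. Therefore

$$\mathbb E\int\chi_J\,dP_\omega\ge p_0-\frac Bn,\qquad\mathbb E\int\chi_J\,dP_{\omega'}\le\frac Bn.$$

For $n>4B/p_0$ this contradicts (2.5). □

The next lemma places an arbitrary nonexpansive map inside an inverse-strongly monotone operator, with constants matched to (2.2).

**Lemma 2.3.** *Let $m,R>0$ and $0<\delta<\varepsilon$, and let $r$ be given by (2.1). There are positive numbers $\mu,a,b,\beta$ with*

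$$\mu^2R^2+\beta^2=\delta^2,\qquad bR+\beta=\varepsilon-ar, \tag{2.6}$$

*such that for every nonexpansive map $\Phi:E\to K$ between Hilbert spaces, the operator*

$$A(x,s)=(\mu x,\ as+b\,\Phi(x))$$

*on $E\times K$ is inverse-strongly monotone with constant $m$.*

*Proof.* Put $\ell=\sqrt{R^2+r^2}$. Define $p\in(0,\pi/2)$, $v>0$ and $q\in(0,\pi)$ by

$$\cos p=\frac{\ell}{\ell+2m\delta},\qquad v^2=r^2+R^2\sin^2p,\qquad(\cos q,\sin q)=\frac{(-r,\ R\sin p)}{v}.$$

Set

$$\mu=\frac{1-\cos p}{2m},\qquad a=\frac{1-\cos q}{2m},\qquad b=\frac{\sin p\,\sin q}{2m},\qquad\beta=\frac{\delta v}{\ell}.$$

Then

$$(I-2mA)(x,s)=\big(x\cos p,\ \ s\cos q-\Phi(x)\sin p\,\sin q\big).$$

By the Cauchy–Schwarz inequality, the squared increment of the second component is at most $\|s-s'\|^2+\|x-x'\|^2\sin^2p$. So $I-2mA$ is nonexpansive.

Since $\mu=\delta\cos p/\ell$ and $R^2\cos^2p+v^2=\ell^2$, the first equality in (2.6) holds. Next, $2m(ar+bR)=r+v$, and so

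$$2m(ar+bR+\beta)=r+\frac{v}{\cos p}.$$

By (2.2),

$$\frac{v^2}{\cos^2p}=(\ell+2m\delta)^2-R^2=r^2+4m(\delta\ell+m\delta^2)=(2m\varepsilon-r)^2.$$

As $r<m\varepsilon$, we get $v/\cos p=2m\varepsilon-r$, which proves the second equality. □

We now choose $\Phi$. Let $G_1,G_2,\dots$ be independent standard normal variables, and let $K$ be the separable space of their real square integrable functions. For $\omega\in\ell^2$ put

$$u_\omega=\exp\Big(\sum_c\omega(c)G_c-\|\omega\|^2\Big),\qquad u_i=u_{\omega_i}.$$

These are positive functions, and the formula for Gaussian exponential moments (see [4]) gives

$$\langle u_\omega,u_{\omega'}\rangle=e^{-\|\omega-\omega'\|^2/2}. \tag{2.7}$$

In particular, $\|u_\omega\|=1$ and $\|u_\omega-u_{\omega'}\|\le\|\omega-\omega'\|$. For $\tau>0$ define $\Phi:\ell^2\to K$ as the pointwise maximum

$$\Phi(x)=\max_i\,(x_i-\tau)_+u_i,$$

in which only finitely many terms are nonzero. Integrating the inequality $|\Phi(x)-\Phi(x')|^2\le\sum_i|x_i-x_i'|^2u_i^2$ shows that $\Phi$ is nonexpansive. We have $\Phi(0)=0$, and $\Phi(Re_i)=(R-\tau)u_i$ for $\tau<R$, where $e_i$ are the unit vectors of $\ell^2$.

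If $\|x\|\le M$, then $\sum_{x_i>\tau}x_i\le M^2/\tau$. Also,

$$\langle\Phi(x),u_\omega\rangle\le\sum_{x_i>\tau}x_i\,e^{-\|\omega_i-\omega\|^2/2}.$$

Consequently, for all $M,\gamma>0$ there is $\rho>0$ such that

$$\|x\|\le M,\ \ \langle\Phi(x),u_\omega\rangle\ge\gamma\ \Longrightarrow\ x_i>\tau\ \text{ and }\ \|\omega_i-\omega\|\le\rho\ \text{ for some } i. \tag{2.8}$$

**Theorem 2.2.** *Let $N\ge2$ and $m_1,\dots,m_N>0$. There are operators $A_1,\dots,A_N$ on $\ell^2$, satisfying (1.1), with the following properties whenever $R>0$, $0<\delta_j<\varepsilon_j$, and $r_i+r_j<0$ for some $i\ne j$.*

*(i) For every finite family of continuous methods $T_1,\dots,T_k$ there is $g\in D$ such that $T_l(g)\notin Z(g)$ for all $l$.*

*(ii) Every uniformly stable randomized method satisfies $\inf_{g\in D}P_g(Z(g))=0$.*

*Proof.* We first construct a system for fixed $R,\delta_j,\varepsilon_j$. Suppose that $r_1+r_2<0$. For $j=1,2$ choose $\delta_j'\in(0,\delta_j)$ such that the corresponding numbers still satisfy $r_1'+r_2'<0$. Let $\mu_j,a_j,b_j,\beta_j$ be given by Lemma 2.3 for $(m_j,R,\delta_j',\varepsilon_j)$, and put $c_j=b_jR+\beta_j$. Take $\tau\in(0,R)$ with $b_j\tau<\delta_j-\delta_j'$ for $j=1,2$. On $\ell^2\times K$ define

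$$\begin{aligned}
A_1(x,s)&=(\mu_1x,\ a_1s+b_1\Phi(x)),&\qquad g_1(\omega)&=(0,\ c_1u_\omega),\\
A_2(x,s)&=(\mu_2x,\ a_2s-b_2\Phi(x)),&\qquad g_2(\omega)&=(0,\ -c_2u_\omega).
\end{aligned}$$

For $j>2$ let $A_j=0$ and $g_j(\omega)=0$. These operators satisfy (1.1). By (2.6),

$$\|A_j(Re_i,0)-g_j(\omega)\|\le\delta_j'+b_j\tau+b_jR\,\|u_i-u_\omega\|,\qquad j=1,2.$$

The right side is at most $\delta_j$ when $\omega_i$ is close to $\omega$. So $\omega\mapsto g(\omega)$ is a Lipschitz map of $\ell^2$ into $D$.

Let $(x,s)\in Z(g(\omega))$. Then $\|x\|\le M:=\varepsilon_1/\mu_1$. Taking the scalar products of the second components of the residuals with $u_\omega$, and using (2.6), we find

$$\begin{aligned}
a_1\langle s,u_\omega\rangle+b_1\langle\Phi(x),u_\omega\rangle&\ge c_1-\varepsilon_1=-a_1r_1',\\
-a_2\langle s,u_\omega\rangle+b_2\langle\Phi(x),u_\omega\rangle&\ge c_2-\varepsilon_2=-a_2r_2'.
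\end{aligned}$$

Eliminating $s$ gives

$$\Big(\frac{b_1}{a_1}+\frac{b_2}{a_2}\Big)\langle\Phi(x),u_\omega\rangle\ge-(r_1'+r_2')>0.$$

By (2.8), condition (2.4) holds for $Z_\omega=Z(g(\omega))$, with $L(x,s)$ the projection of $x$ onto the ball of radius $M$. Lemma 2.2, applied to $T_l(g(\omega))$ and to $P_{g(\omega)}$, gives (i) and (ii) for these parameters.

Now take the orthogonal direct sum of the systems so constructed for all rational $(R,\delta_j,\varepsilon_j)$ satisfying the hypothesis. In every summand, $A_j$ vanishes at the origin and is $1/m_j$-Lipschitz. So the sum is defined on the whole of a separable Hilbert space, which we identify with $\ell^2$, and it satisfies (1.1).

Given real parameters satisfying the hypothesis, choose rational ones that still satisfy it, with smaller $R,\delta_j$ and larger $\varepsilon_j$. The data $g(\omega)$ of that summand, extended by zero, are admissible. Condition (2.4) holds with $L$ composed with the projection onto that summand. Lemma 2.2 completes the proof. □

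**Remark 2.2.** Let $m_j=m$, $\delta_j=\delta$ and $C>1$. For the system of Theorem 2.2, no continuous method keeps all discrepancies at most $C\delta$ once $\delta<R/(m(C^2-1))$.

Part (i) also covers discontinuous a posteriori choices among continuous methods. Since the hypothesis survives a small increase of the tolerances, (i) extends to every family of continuous methods that is totally bounded in the uniform distance on $D$. One such family is (1.3) with $\alpha$ in a compact subinterval of $(0,\infty)$.

We next compare (1.3) with these limits. Its left side is Lipschitz and strongly monotone, so it has a unique solution $x$. This solution is Lipschitz in $g$ with constant $W/\alpha$, where $W=\sum_jw_j$. Write $d_j=\|A_j(x)-g_j\|$.

**Theorem 2.3.** *Let $N\ge2$, $m_j=m$ and $\delta_j=\delta$.*

*(i) If $w_j=1$ and $\alpha=N\delta/R$, then for all $g\in D$,*

$$\frac1N\sum_{j=1}^Nd_j^2\le\delta^2+\frac{\delta R}m.$$

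*For every smaller bound there is a system in $\ell^2$ for which no continuous method guarantees that bound.*

*(ii) Let $w_j=\alpha^{\lambda_j}$ with $0=\lambda_1<\dots<\lambda_N<1$, and let $\alpha=\delta/R$. As $\delta\to0$ with $m,R,\lambda_j$ fixed, uniformly over all systems and all $g\in D$,*

$$d_1\le(1+o(1))\,\alpha^{\lambda_2/2}\sqrt{\delta R/m},\qquad d_j\le(1+o(1))\,\alpha^{-\lambda_j/2}\sqrt{\delta R/m},\quad j\ge2.$$

*For the system of Theorem 2.2 and small $\delta$, no continuous method improves one of the bounds for $d_1,d_2$ by a fixed factor less than one while keeping the other.*

*Proof.* Put $e=x-x^0$. Lemma 2.1 gives $m(d_j^2-\delta^2)\le\langle A_j(x)-g_j,e\rangle+\delta\|e\|$. Multiply by $w_j$, add, and use (1.3) together with

$$-2\langle x,e\rangle=\|x^0\|^2-\|x\|^2-\|e\|^2.$$

Maximizing over $\|e\|$, we obtain

$$m\sum_{j=1}^Nw_j(d_j^2-\delta^2)+\frac\alpha2\|x\|^2\le\frac{\alpha R^2}2+\frac{W^2\delta^2}{2\alpha}. \tag{2.9}$$

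(i) The right side of (2.9) equals $N\delta R$, which proves the estimate.

Let $\varepsilon^2<\delta^2+\delta R/m$. Choose $\delta'\in(0,\delta)$ with $\varepsilon':=(\delta'^2+\delta'R/m)^{1/2}>\varepsilon$. For $(\delta',\varepsilon')$ formula (2.1) gives $r=0$, so Lemma 2.3 gives $bR+\beta=\varepsilon'$. Replace $K$ by its complexification, regarded as a real Hilbert space, and let $\zeta_1,\dots,\zeta_N$ be the $N$th roots of unity. Put

$$A_j(x,s)=(\mu x,\ as+b\zeta_j\Phi(x)),\qquad g_j(\omega)=(0,\ \varepsilon'\zeta_ju_\omega).$$

As in Theorem 2.2, these data are admissible for small $\tau$. If $v_j$ is the second component of the $j$th residual, then

$$\frac1N\sum_j\bar\zeta_jv_j=b\,\Phi(x)-\varepsilon'u_\omega.$$

So a mean square discrepancy at most $\varepsilon^2$ forces $\mu\|x\|\le\varepsilon$ and $b\langle\Phi(x),u_\omega\rangle\ge\varepsilon'-\varepsilon$. The claim follows from (2.8) and Lemma 2.2(i).

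(ii) Here $W\to1$. So (2.9) gives $mw_jd_j^2\le(1+o(1))\delta R$, and $\|x\|\le2R$ for small $\delta$. This proves the bounds for $j\ge2$. By (1.3),

$$d_1\le\sum_{j\ge2}w_jd_j+2\delta.$$

After these bounds are inserted, the term $j=2$ dominates, which proves the bound for $d_1$. The bounds for $d_1$ and $d_2$ are both of larger order than $\delta$, and their product is $(1+o(1))\delta R/m$. Reducing either by a fixed factor therefore reverses (1.4) for small $\delta$, and Theorem 2.2 applies. □

## 3. Examples from convex optimization

The application considered in [6, 14] is the search for a common minimizer of convex functions $\varphi_j$, for which $A_j=\nabla\varphi_j$. The operators of Theorem 2.2 were not constructed as gradients. We first show that the constant in the relation $\varepsilon_1\varepsilon_2\approx\delta R/m$ remains asymptotically sharp for gradients.

Recall that for a proper lower semicontinuous convex function $\psi$, the Moreau envelope

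$$\varphi(z)=\min_{z'}\Big\{\psi(z')+\frac{\|z-z'\|^2}{2m}\Big\}$$

is convex, and $\nabla\varphi$ is inverse-strongly monotone with constant $m$. Moreover, $\nabla\varphi(z)=v$ if and only if $v\in\partial\psi(z-mv)$.

**Theorem 3.1.** *Let $N=2$, $\delta_1=\delta_2=\delta$ and $\kappa=(m\delta/R)^{1/3}$. Suppose that $\varepsilon_1,\varepsilon_2>0$ and*

$$\varepsilon_1\varepsilon_2<(1-3\kappa)\,\delta R/m.$$

*Then there are convex functions $\varphi_1,\varphi_2$ on $\ell^2$, depending on these parameters, whose gradients satisfy (1.1) with constant $m$ and have properties (i) and (ii) of Theorem 2.2.*

*Proof.* We may assume that $\varepsilon_1\le\varepsilon_2$. Put $\theta=\sqrt\kappa\,R$ and $R_0=(1-\kappa)R$. Then

$$R_0^2+\theta^2\le R^2,\qquad m\varepsilon_1<\kappa\theta,\qquad\frac{m\varepsilon_1\varepsilon_2}{1-\kappa}<(1-2\kappa)\delta R\le\delta(R_0-m\delta).$$

So we can choose $t_1>\varepsilon_1$, $t_2>\varepsilon_2/(1-\kappa)$, $\sigma\in(0,\delta)$ and $\tau>0$ such that

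$$mt_1<\kappa\theta,\qquad\sigma(R_0-m\sigma-\tau)=mt_1t_2.$$

Let $c=\theta-mt_1>(1-\kappa)\theta$. Let $C_0\subset K$ be the closed ball of radius $c$ about the origin, and let $C_i=\operatorname{conv}(C_0\cup\{\theta u_i\})$. For $(x,s)\in\ell^2\times K$ with $\|x\|\le R$ put

$$\begin{aligned}
h_i(x,s)&=\sigma(x_i-\tau)+t_1\big(\langle u_i,s\rangle-c-mt_2\big),\\
\psi_1(x,s)&=\max\big\{0,\ \sup_ih_i(x,s)\big\},\\
\psi_2(x,s)&=\max\big\{t_2\operatorname{dist}(s,C_0),\ \sup_i\,[\sigma(x_i-\tau)+t_2\operatorname{dist}(s,C_i)]\big\}.
\end{aligned}$$

For $\|x\|>R$ put $\psi_j=+\infty$. Let $\varphi_j$ be the envelope of $\psi_j$, and take $g_1(\omega)=(0,t_1u_\omega)$ and $g_2(\omega)=0$.

At $((R_0-m\sigma)e_i,\ cu_i)$ we have $\psi_1=h_i=0$. At $((R_0-m\sigma)e_i,\ \theta u_i)$ the function $\psi_2$ equals its affine minorant $\sigma(x_i-\tau)$. Hence, at $z_i=(R_0e_i,\theta u_i)$,

$$\nabla\varphi_1(z_i)=(\sigma e_i,\ t_1u_i),\qquad\nabla\varphi_2(z_i)=(\sigma e_i,\ 0).$$

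Since $\|z_i\|\le R$, $\sigma<\delta$ and $(\omega_i)$ is dense, every $g(\omega)$ is admissible.

For $z=(x,s)$ write

$$(x',s')=z-m\nabla\varphi_1(z),\qquad(x'',s'')=z-m\nabla\varphi_2(z),\qquad L_i(z)=\max\{x_i',x_i''\}.$$

The map $L$ is Lipschitz, and it has bounded range because $\|x'\|,\|x''\|\le R$. We verify (2.4) with $\tau/2$ in place of $\tau$. Let $z\in Z(g(\omega))$.

The vector $v=(s-s')/m$ is a subgradient of $\psi_1(x',\cdot)$ at $s'$, and $\langle v,u_\omega\rangle\ge t_1-\varepsilon_1$. So, with $\eta=\sigma\tau/(2t_1)$, there is $i$ such that

$$h_i(x',s'+\eta u_\omega)>\psi_1(x',s')+\eta(t_1-\varepsilon_1)/2.$$

Since $\psi_1\ge h_i$ and $\psi_1\ge0$, this implies

$$\langle u_i,u_\omega\rangle>\frac{t_1-\varepsilon_1}{2t_1},\qquad h_i(x',s')>-\frac{\sigma\tau}2. \tag{3.1}$$

By (2.7), $\|\omega_i-\omega\|$ is bounded by a constant independent of $z$ and $\omega$. If $x_i'\ge\tau/2$, we are done.

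Otherwise (3.1) gives $\langle u_i,s'\rangle>c+mt_2$. All the scalar products (2.7) are positive, so $\psi_1(x',s'-u_i)\le\psi_1(x',s')$, and thus $\langle v,u_i\rangle\ge0$. Together with $\|s-s''\|\le m\varepsilon_2$, this yields

$$\langle u_i,s''\rangle>c. \tag{3.2}$$

In particular, $s''\notin C_0$. In the definition of $\psi_2(x'',\cdot)$, only the term with $C_0$ and the finitely many terms with $x_l''>\tau$ are needed, since the former dominates all the others.

Suppose that $s''$ lies in none of the corresponding sets $C_l$. Each of these contains $C_0$ and lies in the ball of radius $\theta$. So, with $d=\operatorname{dist}(s'',C_l)$, the gradient $n_l$ of $\operatorname{dist}(\cdot,C_l)$ at $s''$ satisfies

$$\langle n_l,s''\rangle\ge d+c\ge\frac c\theta(d+\theta)\ge\frac c\theta\|s''\|.$$

The subgradient $(s-s'')/m$ is a convex combination of the vectors $t_2n_l$. Its norm is then at least $t_2c/\theta>\varepsilon_2$, a contradiction.

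Hence $s''\in C_l$ for some $l$ with $x_l''>\tau$. By (3.2), $\langle u_i,u_l\rangle>c/\theta$. Now (2.7) bounds $\|\omega_l-\omega_i\|$, and therefore $\|\omega_l-\omega\|$, by a constant. This proves (2.4), and Lemma 2.2 applies. □

The order $\sqrt\delta$ does not require infinitely many dimensions. On $J=[-3\pi/2,3\pi/2]$ let

$$V(\eta)=14-\frac{\eta^2}2,\qquad V_1(\eta)=V(\eta)+\sin\eta,\qquad V_2(\eta)=V(\eta)-\sin\eta.$$

Define two functions on $\mathbb R^2$ by

$$\varphi_j(\xi,s)=\min_{\eta\in J}\Big\{\frac{(\xi-\eta)^2}2+\frac{s^2}{2V_j(\eta)}\Big\},\qquad j=1,2. \tag{3.3}$$

Each $V_j$ is concave, and $1<V_j\le15$. So $\varphi_j$ is the envelope, with $m=1$, of the convex function $s^2/(2(V_j(\xi)-1))$ on $J\times\mathbb R$.

**Theorem 3.2.** *Let $A_j=\nabla\varphi_j$ be given by (3.3), and let $R=5$ and $\delta_1=\delta_2=\delta\in(0,1]$. There is an absolute constant $c>0$ such that every continuous method $T$ satisfies*

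$$\sup_{g\in D}\,\max_j\|A_j(T(g))-g_j\|\ge c\sqrt\delta.$$

*If $T$ is Lipschitz with constant $\Lambda\ge1$, the right side can be replaced by $c\sqrt{\delta+1/\Lambda}$.*

*Proof.* Put $k(\eta)=\sin\eta/V(\eta)=(V_1-V_2)/(V_1+V_2)$. This function is odd, $k(-3\pi/2)>1/3$, $k(\pi/2)>1/13$, and $k<1/9$ on $[-\pi/2,3\pi/2]$. We claim that no continuous $\eta:[-1/3,1/3]\to J$ satisfies

$$|k(\eta(y))-y|\le1/13\quad\text{for all } y. \tag{3.4}$$

Indeed, (3.4) forces $\eta(-1/3)>\pi/2$ and $\eta(1/3)<-\pi/2$. So there are $y_1<y_2$ with $\eta(y_1)=\pi/2$ and $\eta(y_2)=-\pi/2$. But then (3.4) gives $y_1>0>y_2$.

Let $\Pi$ be the projection onto $J$. The minimizer $\eta_j$ in (3.3) satisfies $\eta_j=\Pi\big(\xi+s^2V_j'(\eta_j)/(2V_j(\eta_j)^2)\big)$. Hence

$$A_j(\xi,s)=\Big(\xi-\eta_j,\ \frac s{V_j(\eta_j)}\Big)=\Big(\xi-\Pi\xi+O(s^2),\ \frac s{V_j(\Pi\xi)}+O(|s|^3)\Big). \tag{3.5}$$

Here and below the implied constants are absolute. For small $t>0$ and $|y|\le1/3$ put

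$$g_1(y)=(0,\ t(1-y)),\qquad g_2(y)=(0,\ t(1+y)).$$

Choose $\xi\in J$ with $k(\xi)=y$, and let $s=tV(\xi)(1-y^2)$. The point $(\xi,s)$ has norm less than $5$. By (3.5), its exact data $f(y)\in D$ satisfy $\|f(y)-g(y)\|=O(t^2)$.

Conversely, suppose that a point $(\xi,s)$ has both discrepancies with respect to $g(y)$ at most $\gamma t$, where $\gamma$ is small. Then $|s|\le30t$, and (3.5) gives

$$\frac{s}{V_1(\Pi\xi)}=t(1-y)+O(\gamma t+t^3),\qquad\frac{s}{V_2(\Pi\xi)}=t(1+y)+O(\gamma t+t^3).$$

Dividing the difference by the sum, we obtain

$$|k(\Pi\xi)-y|=O(\gamma+t^2). \tag{3.6}$$

Let $\varepsilon$ be the supremum in the theorem, and let $T^1$ be the first coordinate of $T$. Take $t=c_0\sqrt\delta$ with a small absolute constant $c_0$, so that $g(y)\in D$. If $\varepsilon\le c_0t$, then by (3.6) the continuous function $\eta(y)=\Pi T^1(g(y))$ satisfies (3.4), which is impossible. So $\varepsilon>c_0^2\sqrt\delta$.

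If $T$ is Lipschitz, extend the real function $T^1$ to all data with the same constant $\Lambda$, and take $t=c_0/\sqrt\Lambda$. Suppose that $\varepsilon\le c_0t$. Then (3.6) applies to the point $T(f(y))$ with $\gamma=O(c_0)$. Moreover,

$$|T^1(g(y))-T^1(f(y))|=O(\Lambda t^2)=O(c_0^2).$$

Again $\Pi T^1(g(y))$ satisfies (3.4) if $c_0$ is small. So $\varepsilon>c_0^2/\sqrt\Lambda$, and the two bounds together prove the theorem. □

**Remark 3.1.** Take $w_1=w_2=1/2$ and $\alpha=\delta/R+1/\Lambda$ in (1.3). The resulting method has Lipschitz constant at most $\Lambda$. By (2.9), its discrepancies for the system (3.3) are $O(\sqrt{\delta+1/\Lambda})$. Thus (1.3) also gives the optimal order in the trade-off between discrepancy and Lipschitz constant.

**Remark 3.2.** Let $X$ be any real Banach space of dimension at least two, and consider inverse-strongly monotone operators $A_j:X\to X^*$, as in [14]. For a bounded linear surjection $Q:X\to\mathbb R^2$ and the functions (3.3), the operators $Q^*\circ\nabla\varphi_j\circ Q$ are of this kind. Since $Q^*$ is an isomorphic embedding, they inherit the lower bound $c\sqrt\delta$ for small $\delta$, with $c$ and $R$ depending on $Q$.

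The same order is attained for every system, by the usual partition of unity construction (cf. [11]). The open sets $\{g:\max_j\|g_j-A_j(x)\|<2\delta\}$, $\|x\|\le R$, cover $D$. Take a locally finite partition of unity $(t_l)$ subordinate to this cover, with corresponding points $x_l$, and put $T(g)=z=\sum_lt_l(g)x_l$. Then

$$m\sum_lt_l\|A_j(z)-A_j(x_l)\|^2\le\sum_lt_l\langle g_j-A_j(x_l),z-x_l\rangle\le4\delta R.$$

So this continuous method has all discrepancies at most $2\delta+2\sqrt{\delta R/m}$.
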